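\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,enumerate,cite}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\DeclareMathOperator{\poly}{poly}

\title{\LARGE\bf A Collaborative Neurodynamic Approach to Compute Proper Equilibrium in Normal-Form Games with Payoff-Independent Rate and Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Collaborative neurodynamic optimization has recently been applied to the computation of a Nash equilibrium (NE) in $N$-player normal-form games. However, the available guarantee is only convergence with probability one, without a rate, a cost bound, or any control over which NE is reached. This paper designs a Collaborative Continuation Neurodynamic Approach (CCNA) that provides all three. In every game, degenerate or not, its group best state converges with probability one to a single exact \emph{proper} equilibrium, and its regret after round $k$ is at most $3\cdot2^{-k}$. With high probability, the average bit cost per network is polynomial in $k$ and in the size $M$ of the payoff table, regardless of conditioning. As a consequence, a profile with regret at most $\delta$ can be found in expected time $N^{m-N}\poly(M,\log(1/\delta))$ and polynomial space, where $m$ is the total number of pure strategies. The cost is linear in the generic number of complex roots of the equilibrium equations, whereas the earlier worst-case bounds for multiplayer games known to us are at least quadratic. Finally, a degenerate example illustrates the selection.
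\end{abstract}

\section{Introduction}
The NE \cite{nash} is the standard description of stable behavior among self-interested agents in economics, control and computer science. Since an NE may use weakly dominated strategies, refinements are often preferred. Myerson's proper equilibrium \cite{myerson} is among the most demanding refinements that exist in every finite game. Even approximating an NE is PPAD-complete \cite{dgp}, and with three or more players the equilibrium conditions are nonlinear.

Recently, Chen \cite{chen} wrote NE computation as a non-convex optimization problem and combined an adaptive penalty network with particle swarm restarts, following \cite{yan}. The main theorem of \cite{chen} states that this approach converges to a global minimizer, that is, to an exact NE, with probability one. It bounds neither the number of restarts nor the work in a run, and the limit may be any NE. Globally convergent dynamics were subsequently constructed for nondegenerate games \cite{bpp} and for all games with rational payoffs \cite{wang}. The polynomial bounds in \cite{wang} concern a single update, and not the work needed to reach a given accuracy.

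Continuation methods can reach one NE \cite{gw}, all NEs of a generic game \cite{hp,datta}, or a proper equilibrium \cite{yamamoto,cao}. However, the standard step bounds for certified continuation depend on a condition number \cite{bs}, which is unbounded over games. Worst-case bounds have instead come from algebra. Quantifier elimination gives time $N^{O(m)}\poly(M,\log(1/\delta))$ for regret $\delta$ \cite{lm}. The bounds for symbolic solvers that exploit multilinearity \cite{jps,ss} are at least quadratic in the number of complex roots. For proper equilibrium, membership in complexity classes is studied in \cite{hl}. This leads to the following question: \textit{Can a collaborative neurodynamic approach reach an exact proper equilibrium of every game, at a rate and a cost that do not depend on the payoffs?}

The contributions of this paper are as follows.
\begin{enumerate}
\item Compared with \cite{chen}, the CCNA converges with probability one to a single proper equilibrium, with an exponential regret bound common to all games (Theorem \ref{main}). This also supplies the extension to perfect and proper equilibria left open in \cite{chen}.
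\item Compared with \cite{lm,jps,ss}, the bit cost is linear in the number of roots, the space is polynomial, and no regularity is assumed (Corollary \ref{cost}). For $N$ players with two strategies each, at most $eN!$ networks are used, and the leading factor falls from $(N!)^2$ to $N!$. To our knowledge, this is the best worst-case bound for high-precision equilibria of such games, already for NE.
\end{enumerate}

Several ingredients are borrowed. The restricted strategy sets come from Kohlberg and Mertens \cite{km}, and the product games from McKelvey and McLennan \cite{mm} and Datta \cite{datta}. The network has the implicit form of \cite{zhang}, and moving the parameter off the real axis is standard \cite{ms}. Choosing steps according to the nearest singularity appears in \cite{tvv}. For one polynomial in one variable, Kim, Martens and Sutherland \cite{kms}, building on work of Shub and Smale, used the fact that a critical point obstructs only a few sheets. Lemma \ref{sheets} adapts that idea to the equilibrium equations.

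\section{Preliminary and Problem Statement}
\subsection{Notations and Tools}
$\|\cdot\|$ is the maximum norm or its induced matrix norm, and $\mathrm i$ is the imaginary unit. The polynomials $\poly(\cdot)$ and the constants in $O(\cdot)$ are absolute. Costs are counted in bit operations. Real data, including random numbers, are read to as many binary digits as needed. The following known results are used.
\begin{enumerate}[(F1)]
\item Sets and functions defined by first-order formulas over the real field are semialgebraic. A positive semialgebraic function of $\epsilon\in(0,\epsilon_0)$ is at least $\epsilon^a$ for some $a$ and all small $\epsilon$ \cite{bcr}.
\item If the formulas may also use $\exp$, every definable subset of $\mathbb R$ is still a finite union of points and intervals, and every bounded definable function on a half-line has a limit at infinity \cite{wilkie,vdd}.
\item Let the degree of an affine algebraic set be the sum of the degrees of its components. It is at most the product of the degrees of the defining equations, and it does not increase on passing to the closure of a linear image. A proper algebraic subset of degree at most $R$ lies in the zero set of a nonzero polynomial of degree at most $R$ \cite{heintz}.
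\item Suppose that each equation of a square polynomial system has degree $0$ or $1$ in each of several groups of variables. Then the number of isolated solutions is at most the number of ways to assign every equation to a group in which it has degree $1$, with each group receiving as many equations as it has variables \cite{ms}.
\end{enumerate}

The next lemma is a standard Newton--Kantorovich estimate.
\begin{lem}\label{newton}
Let $f:\mathbb C^n\to\mathbb C^n$ be polynomial and $A\ge1$. Suppose that $\|Df(z)^{-1}\|\le A$ and that $Df$ is $A$-Lipschitz within distance $1$ of $z$.
\begin{enumerate}[(i)]
\item If $\|f(z)\|\le1/(4A^3)$, then $f$ has a zero within $2A\|f(z)\|$ of $z$.
\item If $f(z)=0$ and $\|y-z\|\le1/(2A^2)$, then $\|y-z\|\le2A\|f(y)\|$, $\|Df(y)^{-1}\|\le2A$, and a Newton step from $y$ at least halves the distance to $z$.
\end{enumerate}
\end{lem}
\begin{proof}
Within distance $1/(2A^2)$ of $z$, the derivative of $y\mapsto y-Df(z)^{-1}f(y)$ has norm at most $1/2$. This gives (i) by contraction, as well as the two inequalities in (ii). The error after a Newton step is at most $2A\cdot A\|y-z\|^2/2\le\|y-z\|/2$.
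\end{proof}

\subsection{Normal-Form Game and Proper Equilibrium}
There are $N\ge2$ players, and player $i$ has pure strategies $1,\dots,m_i$ with $m_i\ge2$. Put $m=\sum_im_i$ and $M=N\prod_im_i$. A game is a payoff table $v\in\mathbb C^M$, where complex entries are allowed for auxiliary games. The game to be solved is an arbitrary $u\in[0,1]^M$. For $x=(x^1,\dots,x^N)$ with $x^l\in\mathbb C^{m_l}$, let
\[
v^i_j(x)=\sum_{s^{-i}}v^i(j,s^{-i})\prod_{l\ne i}x^l_{s_l},\qquad v^i(x)=\sum_jx^i_jv^i_j(x).
\]
The set of mixed strategy profiles is $X$. The regret of $x\in X$ is $Q_0(x)=\max_{i,j}(u^i_j(x)-u^i(x))$, and $x$ is an NE if $Q_0(x)=0$. The cost function used in \cite{chen} is $\tilde Q=\sum_{i,j}\max\{u^i_j-u^i,0\}^2$, so $\tilde Q\le mQ_0^2$.

\begin{defn}[\cite{myerson,hl}]
A profile $x\in X$ with positive entries is \emph{$\delta$-almost $\epsilon$-proper} if $u^i_j(x)<u^i_{j'}(x)-\delta$ implies $x^i_j\le\epsilon x^i_{j'}$ for all $i,j,j'$. For $\delta=0$ it is called \emph{$\epsilon$-proper}. A \emph{proper equilibrium} is a limit of $\epsilon_k$-proper profiles with $\epsilon_k\to0$.
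\end{defn}
Every proper equilibrium is perfect, and hence is an NE \cite{myerson}.

\subsection{Optimization Problem Transformation}
For $0\le\epsilon\le1/2$, the \emph{weights} of player $i$ are $1,\epsilon,\dots,\epsilon^{m_i-1}$, divided by their sum. Let $X^i_\epsilon$ be the convex hull of all permutations of this vector, and let $X_\epsilon=\prod_iX^i_\epsilon$. Thus $X_0=X$. We minimize over $X_\epsilon$ the function
\[
Q_\epsilon(x)=\max_i\max_{y\in X^i_\epsilon}\big(u^i(y,x^{-i})-u^i(x)\big).
\]

\begin{lem}\label{proper}
Let $0<\epsilon\le1/2$, $x\in X_\epsilon$ and $\delta\ge0$.
\begin{enumerate}[(i)]
\item $Q_0(x)\le Q_\epsilon(x)+\epsilon$.
\item If $4Q_\epsilon(x)\le\delta\epsilon^m$, then $x$ is $\delta$-almost $2\epsilon$-proper.
\item Suppose that $\epsilon_k\downarrow0$, $x_k\in X_{\epsilon_k}$, and $Q_{\epsilon_k}(x_k)=o(\epsilon_k^a)$ for every $a$. Then every accumulation point of $(x_k)$ is a proper equilibrium.
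\end{enumerate}
\end{lem}
\begin{proof}
The largest weight is at least $1-\epsilon$, which gives (i).

For (ii), let $\gamma=u^i_{j'}(x)-u^i_j(x)>\delta$. Let $y$ be a vertex of $X^i_\epsilon$, and let $\mathrm{loss}(y)$ be its payoff deficit against $x^{-i}$ relative to the best vertex. If $y_j<y_{j'}$, then $y_j\le\epsilon y_{j'}$. Otherwise, exchanging the two entries shows that $\mathrm{loss}(y)\ge\gamma y_j/2$. In both cases $y_j\le\epsilon y_{j'}+2\,\mathrm{loss}(y)/\gamma$. Writing $x^i$ as an average of vertices gives
\[
x^i_j\le\epsilon x^i_{j'}+2Q_\epsilon(x)/\gamma\le\epsilon x^i_{j'}+\epsilon^m/2\le2\epsilon x^i_{j'},
\]
because $x^i_{j'}\ge\epsilon^{m_i-1}/2$.

For (iii), suppose that an accumulation point is not proper. By (ii) with $\delta=0$, it is the center of a closed ball $U$ such that $Q_\epsilon$ has no zero in $X_\epsilon\cap U$ for all small $\epsilon>0$. This compact set is nonempty for small $\epsilon$, and the minimum of $Q_\epsilon$ on it is positive and semialgebraic in $\epsilon$. By (F1), the minimum is at least $\epsilon^a$, contrary to the hypothesis.
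\end{proof}

Next, the problem is reduced to finitely many square systems. A \emph{pattern} $\sigma$ consists of an ordered partition $(B_1,B_2,\dots)$ of the strategies of each player. Give $B_1$ the $|B_1|$ largest weights, $B_2$ the next $|B_2|$, and so on, and let $c_B$ be the total weight of block $B$. For $\epsilon>0$ all patterns are used. For $\epsilon=0$ we use only those in which $B_2,B_3,\dots$ are singletons in increasing order, so there is one pattern per support.

Write $\bar j$ for the largest element of the block of $j$, and let $I=\{(i,j):j\ne\bar j\}$. Let $n_i$ be the number of pairs in $I$ belonging to player $i$, and let $n=|I|$. The equations $\sum_{j\in B}x^i_j=c_B$ express $x$ as an affine function $x(z)$ of $z=(x^i_j)_{(i,j)\in I}\in\mathbb C^n$. Define
\[
F_v(z)=\big(v^i_j(x(z))-v^i_{\bar j}(x(z))\big)_{(i,j)\in I}.
\]

\begin{lem}\label{pattern}
Every real game $v$ has an equilibrium when the players are restricted to $X_\epsilon$. Each such equilibrium equals $x(z)$ for some pattern and some zero $z$ of $F_v$.
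\end{lem}
\begin{proof}
Existence follows from Nash's theorem, with the vertices of $X^i_\epsilon$ as pure strategies. Let $x$ be such an equilibrium. For $\epsilon>0$, group the strategies by the value of $v^i_j(x)$, in decreasing order. Every optimal vertex has block sums $c_B$, and hence so does $x^i$. For $\epsilon=0$, let $B_1$ be the set of best replies.
\end{proof}

An \emph{assignment} for $\sigma$ is a map $\pi:I\to\{1,\dots,N\}$ with $\pi(i,j)\ne i$ and $|\pi^{-1}(l)|=n_l$ for all $l$. Their number is $E_\sigma$. There will be one network for each pair $(\sigma,\pi)$. The total $\sum_\sigma E_\sigma$ is denoted by $D_0$ when $\epsilon=0$ and by $D_+$ when $\epsilon>0$. Neither depends on the payoffs.

\section{Main Results}
Throughout this section, $\epsilon$ and $\sigma$ are fixed and $E=E_\sigma$. A pattern with $n=0$ gives one constant network, so we assume $n\ge1$.

\subsection{Design of the Neurodynamic Approach}
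Let $\Lambda=(2m)^m$, and give the $m$ pairs $(i,j)$ distinct nodes $\lambda_{ij}\in\{\Lambda,\dots,\Lambda^m\}$. Put
\[
\ell_\lambda(x^l)=\sum_j\lambda^jx^l_j,\qquad P_{ij}(x)=\prod_{l\ne i}\ell_{\lambda_{ij}}(x^l).
\]
Let $\kappa=2^{-c_0m^5}$, where the absolute integer $c_0$ is fixed in Lemma \ref{start}, and assume $0\le\epsilon\le\kappa$. The \emph{reference game} $g$ is defined by
\begin{equation}\label{reference}
g^i_j(x)=\kappa^jP_{ij}(x)+\kappa^mw^i_j(x),
\end{equation}
where $w$ is uniform on $[0,1]^M$. No other randomness is used.

For integers $k\ge0$ and $0\le\tau\le1$, define the gain
\[
\zeta(k+\tau)=2^k-1+2^k\big(\tau+\mathrm i\min\{\tau,1-\tau\}\big).
\]
For an integer $K\ge1$, the path $\zeta([0,K])$ consists of $2K$ segments of slope $\pm1$. It lies in $|\zeta|\le2^K$ and ends at the real number $2^K-1$. With $H(z,\zeta)=F_{g+\zeta u}(z)$ and $J=\partial H/\partial z$, the network is
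\begin{equation}\label{net}
J(z,\zeta(t))\,\dot z=-\dot\zeta(t)F_u(z)-H(z,\zeta(t)).
\end{equation}
Its \emph{output} is the Euclidean projection of $\mathrm{Re}\,x(z)$ onto $X_\epsilon$.

To count zeros, let $W^l$ be the complex linear span of the vectors $x^l(z)$. It has dimension $n_l+1$. The system $F_v$ extends multilinearly to $\mathbb P_\sigma=\prod_l\mathbb P(W^l)$. A point of $\mathbb P_\sigma$ is \emph{at infinity} if $\ell_1(x^l)=0$ for some $l$. The remaining points are called \emph{finite} and correspond to $z\in\mathbb C^n$.

\begin{lem}\label{start}
For a sufficiently large absolute $c_0$, the following hold.
\begin{enumerate}[(i)]
\item For each assignment $\pi$, the linear equations $\ell_{\lambda_{ij}}(x^{\pi(i,j)})=0$, $(i,j)\in I$, have a unique solution $z_\pi$. These $E$ points are distinct and nonsingular zeros of $(P_{ij})_{(i,j)\in I}$, and there are no other zeros in $\mathbb P_\sigma$.
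\item $g\in[0,1]^M$, and Newton's iteration for $F_g$ converges from $z_\pi$ to a zero $z^0_\pi$. These zeros are distinct, and each can be computed to $b$ digits at cost $\poly(M,b)$.
\end{enumerate}
\end{lem}
\begin{proof}
The implied constants below do not depend on $c_0$. Write $e_j$ for the unit vectors. A basis of $W^l$ consists of $e_j-e_{j'}$, for consecutive elements $j'<j$ of a block, together with $\sum_Bc_Be_{\min B}$. Consider the determinant, on this basis, of any $n_l+1$ forms $\ell_\lambda$ with distinct nodes in $\{1,\Lambda,\dots,\Lambda^m\}$.

First set $\epsilon=0$, keeping the same partition. On the basis, $\ell_\lambda$ takes the values $\lambda^j-\lambda^{j'}$ and $\lambda^{\min B_1}$, which have distinct degrees. If no node is $1$, the determinant is a sum of fewer than $\Lambda$ terms $\pm\Lambda^a$. By the rearrangement inequality, exactly one term has the largest exponent, so the determinant is a nonzero integer. If one node is $1$, its row is $(0,\dots,0,1)$, and the same argument applies to the remaining minor.

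All minors are at most $m_l!\Lambda^{mm_l^2}$ in modulus, and the product of these bounds over $l$ is $2^{O(m^5)}$. Replacing $0$ by $\epsilon\le\kappa$ changes a determinant by at most $\kappa2^{O(m^5)}$. For large $c_0$, its modulus therefore remains at least $1/2$.

Hence a nonzero $x^l\in W^l$ annihilates at most $n_l$ of the forms. At a zero of the product system, each of the $n=\sum_ln_l$ equations has a vanishing factor. Thus each equation has exactly one, each $x^l$ accounts for exactly $n_l$ of them, and $\ell_1(x^l)\ne0$. This identifies zeros with assignments. Row $(i,j)$ of the Jacobian at $z_\pi$ is a nonzero multiple of the differential of $\ell_{\lambda_{ij}}(x^{\pi(i,j)})$. These differentials are independent, which proves (i).

By Cramer's rule, each nonvanishing factor at $z_\pi$ is, up to sign, a ratio of two of the above determinants. Consequently, $2^{O(m^5)}$ bounds $\|z_\pi\|$, the inverse Jacobian, the first two derivatives within distance $2$ of $z_\pi$, and the reciprocal distances between the $z_\pi$. Since $j<\bar j\le m$, the rescaled system $(\kappa^{-j}F_{g,ij})$ differs there from $(P_{ij})$ by at most $\kappa2^{O(m^5)}$, together with its first two derivatives.

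For large $c_0$, Lemma \ref{newton} gives a zero within $\kappa2^{O(m^5)}$ of each $z_\pi$, and Newton's iteration converges to it geometrically. Rescaling does not change the iteration, and each step needs only $\poly(M,b)$ digits. Finally, the entries of $g$ lie between $0$ and $\kappa\Lambda^{m^2}+\kappa^m\le1$.
\end{proof}

Network $\pi$ is \eqref{net} with initial state $z^0_\pi$.

\subsection{Global Existence of the State}
Call a game $v$ \emph{good} if all zeros of $F_v$ in $\mathbb P_\sigma$ are finite and nonsingular, and \emph{bad} otherwise.

\begin{lem}\label{good}
Let $R=N^m(mN+M)$.
\begin{enumerate}[(i)]
\item A nonzero polynomial $\Delta$ of degree at most $R$ vanishes on all bad games. Over the good games, the zeros form an unramified holomorphic covering with $E$ sheets.
\item If all games within distance $\eta\le1$ of $v$ are good, then every zero $z$ of $F_v$ satisfies
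\[
\|z\|,\ \|DF_v(z)^{-1}\|\le16mM(\|v\|+1)/\eta^2.
\]
\end{enumerate}
\end{lem}
\begin{proof}
The bad set is algebraic because $\mathbb P_\sigma$ is projective. It is a proper subset, since the game with $v^i_j=P_{ij}$ on $I$ and $v^i_{\bar j}=0$ is good by Lemma \ref{start}. Over its connected complement, the projection of the zero set is proper and locally biholomorphic. It is therefore a covering, and the same game shows that it has $E$ sheets.

Finite singular zeros are described by $n$ equations of degree at most $N$ in $(v,z)$ and one of degree at most $nN$. Zeros at infinity are described by $n$ such equations and a linear one, for at most $M$ choices of a player and a standard chart. Thus (F3) proves (i).

For (ii), let $x=x(z)$ and suppose that $\|x^l\|\ge2$. Replace $x^l$ by $(x^l-x^l(0))/\|x^l\|$, where $x^l(0)$ is the probability vector corresponding to $z=0$. Normalize every other $x^{l'}$ to norm one. The resulting point $y$ is at infinity, and $\|F_v(y)\|\le2M\|v\|/\|x^l\|$. In each equation $(i,j)$, some monomial has modulus at least $1/2$ at $y$. Adjusting the corresponding entries $v^i(j,\cdot)$ by at most $4M\|v\|/\|x^l\|$ makes $y$ a zero, and hence makes the game bad. Therefore
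\[
\|z\|\le\max\{2,4M\|v\|/\eta\}.
\]

Now subtract a constant $a_{ij}$ from all payoffs of strategy $j$ of player $i$, for $(i,j)\in I$. This changes $F_v$ to $F_v-a$. On the polydisc $\|a\|<\eta/2$, the zero continues holomorphically and is bounded by $8M(\|v\|+1)/\eta$. Its derivative at $a=0$ is $DF_v(z)^{-1}$, so Cauchy's estimate completes the proof.
\end{proof}

\begin{lem}\label{avoid}
Let $\Phi$ be a nonzero polynomial on $\mathbb C^M$ of degree at most $d$. The probability that $\zeta\mapsto\Phi(g+\zeta u)$ has a zero within distance $r$ of $\zeta([0,K])$ is at most $16KMdr/\kappa^m$.
\end{lem}
\begin{proof}
The game $g$ is uniform on a real cube of side $s=\kappa^m$. Let $\mathcal A$ be the part of the cube on which the event holds. The translates of the cube by $-\theta u$, for $0\le\theta\le s/M$, lie in a box of volume at most $es^M$.

For almost every $g'$ in this box, $\Phi(g')\ne0$, so $\Phi(g'+\zeta u)$ has at most $d$ zeros. Replacing $g'$ by $g'+\theta u$ translates them horizontally by $-\theta$. The $2K$ segments have slope $\pm1$, so $g'+\theta u\in\mathcal A$ for a set of $\theta$ of measure at most $4\sqrt2Kdr$. Fubini's theorem gives
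\[
(s/M)\,\mathrm{vol}(\mathcal A)\le4\sqrt2Kdr\cdot es^M,
\]
and $4\sqrt2e<16$.
\end{proof}

\begin{thm}\label{exist}
For every $u$, with probability one, $g+\zeta(t)u$ is good for all $t\ge0$ and each network has a unique global state. At every time, these $E$ states are exactly the zeros of $H(\cdot,\zeta(t))$.
\end{thm}
\begin{proof}
Apply Lemma \ref{avoid} to $\Delta$, let $r\to0$, and take a countable union over $K$. The path of games then lifts through the covering of Lemma \ref{good}, starting from each $z^0_\pi$. Differentiating $H=0$ shows that each lift solves \eqref{net} on every segment. It is the only solution because $J$ is invertible along it.
\end{proof}

\subsection{Complexity Analysis}
A rate in continuous time can be changed by rescaling the clock. We therefore bound the work needed to integrate \eqref{net}. Assume $E\ge1$, and fix an integer $K\ge1$ and $0<\beta<1/2$.

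For $t\le K$, let $\rho_\pi(t)$ be the largest radius, not exceeding $2^K$, of an open disc about $\zeta(t)$ on which the state of network $\pi$ continues as a holomorphic zero $z(\zeta)$ with $\det J\ne0$. Let $\mathcal B$ be the set of $\zeta$ for which $g+\zeta u$ is bad. It is finite with probability one. The first lemma controls the working precision.

\begin{lem}\label{condition}
There are numbers $r\le1\le A_0$, independent of $u$, $\epsilon$ and $w$, with
\begin{align*}
\log(1/r)&\le\poly(M)+\log(K/\beta),\\
\log A_0&\le\poly(M,K,\log(1/\beta)),
\end{align*}
such that the following hold with probability at least $1-2\beta$, simultaneously for all $t\le K$ and all $\pi$.
\begin{enumerate}[(i)]
\item $\mathrm{dist}(\zeta(t),\mathcal B)\ge r$, and hence $\rho_\pi(t)\ge r$.
\item $\|J^{-1}\|\le A_0$ at the state of network $\pi$.
\item $\|z(\zeta)\|\le A_0$ for $|\zeta-\zeta(t)|\le\rho_\pi(t)/2$.
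\end{enumerate}
\end{lem}
\begin{proof}
Let $\mathcal P$ consist of $\Delta$ and all its nonzero partial derivatives of all orders. Their product has degree at most $R_*=R(R+1)^M$. Let $\mathcal Z\supseteq\mathcal B$ be its set of zeros on the line $g+\zeta u$. Put
\[
r=\frac{\beta\kappa^m}{16KMR_*},\qquad r'=\frac r{8R_*}.
\]
By Lemma \ref{avoid}, the path stays at distance at least $r$ from $\mathcal Z$, except with probability $\beta$. This gives (i). Call $\zeta$ \emph{safe} if $|\zeta|\le2^{K+1}$ and $\mathrm{dist}(\zeta,\mathcal Z)\ge r'$.

Fix a grid of $G=O((R2^K/r')^2)$ points that comes within $r'/(2R)$ of every point of $|\zeta|\le2^{K+1}$. Take a grid point $\zeta'$, a polynomial $\Phi\in\mathcal P$ and a payoff coordinate $q$. Conditionally on the other coordinates of $g$, the value $\Phi(g+\zeta'u)$ is almost surely a nonzero polynomial in $g_q$. The inequality $|\partial_q\Phi|\le C|\Phi|$ can fail only if $g_q$ is within $R/C$ of one of its at most $R$ roots. This has probability at most $2R^2/(C\kappa^m)$. Choose
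\[
C=2R^2GM(R+1)^M/(\beta\kappa^m).
\]
Then all these inequalities hold, except with probability $\beta$.

Let $\zeta$ be safe and let $\zeta'$ be a nearest grid point. Factoring each $\Phi\in\mathcal P$ along the line gives
\[
\frac12\le\Big(1-\frac1{2R}\Big)^R\le\frac{|\Phi(g+\zeta'u)|}{|\Phi(g+\zeta u)|}\le\Big(1+\frac1{2R}\Big)^R\le2.
\]
Thus $|\partial_q\Phi(v)|\le4C|\Phi(v)|$ at $v=g+\zeta u$. By induction, $|\partial^\alpha\Delta(v)|\le(4C)^{|\alpha|}|\Delta(v)|$ for every multi-index $\alpha$. For $\|v'\|\le\eta:=1/(8CM)$, Taylor's formula yields
\[
|\Delta(v+v')-\Delta(v)|\le(e^{1/2}-1)|\Delta(v)|<|\Delta(v)|.
\]
Lemma \ref{good}(ii) now bounds all zeros and inverse Jacobians at safe points by an $A_0$ of the stated size. This gives (ii).

For (iii), the radii of circles about $\zeta(t)$ that pass within $r'$ of $\mathcal Z$ form a set of measure at most $2R_*r'=r/4$. Hence some circle with radius in $[\rho_\pi/2,\rho_\pi)$ consists of safe points. The maximum principle applies inside it.
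\end{proof}

The radius $r$ is exponentially small. The next lemma shows that small radii are rare on average over the group.

\begin{lem}\label{sheets}
With probability one, there are integers $\nu_b\ge0$, for $b\in\mathcal B$, such that $\sum_b\nu_b\le5n^3E$ and
\[
\sum_\pi\frac1{\rho_\pi(t)}\le\frac E{2^K}+\sum_{b\in\mathcal B}\frac{\nu_b}{|\zeta(t)-b|},\qquad0\le t\le K.
\]
\end{lem}
\begin{proof}
Over $\mathbb C\setminus\mathcal B$, the zeros of $H$ form a smooth algebraic curve. Let $\mathcal C$ be its smooth compact completion, which may be disconnected. The function $\zeta$ is nonconstant on each component and has total degree $E$. Each $x^l$ extends to a holomorphic map $\mathcal C\to\mathbb P(W^l)$. Let $d_l$ be its degree, that is, the degree of the pullback of the hyperplane at infinity. We first show that
\begin{equation}\label{degree}
\sum_ld_l\le n^2E.
\end{equation}

If $n_l=0$, then $d_l=0$. Otherwise, a generic linear combination of the coordinates $z^l$ of player $l$ has $d_l$ poles, counted with multiplicity. It therefore takes a generic value at $d_l$ distinct points over $\mathbb C\setminus\mathcal B$. These are isolated solutions of $H=0$ together with one affine equation in $z^l$.

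Apply (F4) with the groups $\zeta,z^1,\dots,z^N$. It bounds $d_l$ by the number of ways to send one equation $f$ of $H$ to $\zeta$, exactly $n_l-1$ equations to player $l$, and $n_{l'}$ to each other player $l'$, with no equation sent to its owner. Convert such a choice into an assignment $\pi$ as follows. If $f$ does not belong to $l$, send it to $l$ and put $f'=f$. If $f$ belongs to $l$, note that $E\ge1$ implies $n-n_l\ge n_l$. Some equation $f'$ not belonging to $l$ is then sent to a player $l'\ne l$. Send $f$ to $l'$ and $f'$ to $l$. The triple $(\pi,f,f')$ determines both $l=\pi(f')$ and the original choice. This proves \eqref{degree}.

Now choose, for each $l$, any hyperplane of $\mathbb P(W^l)$ containing the image of no component of $\mathcal C$. In the resulting affine chart, the Jacobian determinant has degree at most $n$ in $\zeta$ and in each player's coordinates. It vanishes identically on no component. Its number of zeros on $\mathcal C$, with multiplicity, equals its number of poles, and so is at most
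\begin{equation}\label{zeros}
n\Big(E+\sum_ld_l\Big)\le2n^3E.
\end{equation}

Call $\xi\in\mathcal C$ \emph{critical} if $\zeta(\xi)$ is finite and either $z$ has a pole or $\det J$ vanishes at $\xi$. Then $\zeta(\xi)\in\mathcal B$. By \eqref{degree} and \eqref{zeros}, there are at most $3n^3E$ critical points. Let $e_\xi$ be the local degree of $\zeta$ at $\xi$.

To bound these degrees, choose a chart as above containing the images of all critical points, with coordinates $\tilde z$ and Jacobian $\tilde J$. Take a local parameter $\tau$ at $\xi$ such that $\zeta=b+\tau^{e_\xi}$, and set
\[
\psi(\tau,\tau')=\det\int_0^1\tilde J\big((1-s)\tilde z(\tau)+s\tilde z(\tau'),\,b+\tau^{e_\xi}\big)\,\mathrm ds.
\]
Let $\omega\ne1$ be an $e_\xi$th root of unity. For small $\tau\ne0$, the points $\tilde z(\tau)$ and $\tilde z(\omega\tau)$ are distinct zeros of the same system. The integrated matrix annihilates their difference, so $\psi(\tau,\omega\tau)=0$. The holomorphic function $\psi$ thus vanishes on $e_\xi-1$ distinct lines through the origin. Hence $\det\tilde J=\psi(\tau,\tau)$ vanishes to order at least $e_\xi-1$. By \eqref{zeros}, $\sum_\xi(e_\xi-1)\le2n^3E$, and so $\sum_\xi e_\xi\le5n^3E$.

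Finally, suppose that $\rho_\pi(t)<2^K$. The continuation of network $\pi$ lifts its disc to $\mathcal C$. Since $\zeta$ is a finite map, the lift extends continuously to the closed disc. Some boundary point $b$ lifts to a critical point $\xi$, since otherwise the implicit function theorem would give a larger disc. Charge $\pi$ to $\xi$, so that $\rho_\pi(t)=|\zeta(t)-b|$.

Networks charged to the same $\xi$ continue along the same segment from $\zeta(t)$ to $b$. Before reaching $b$ they are nonsingular, and therefore remain distinct. Near $\xi$, the curve has only $e_\xi$ points over a given value of $\zeta$. Hence at most $e_\xi$ networks are charged to $\xi$. Take $\nu_b$ to be the sum of $e_\xi$ over the critical points above $b$.
\end{proof}

\begin{thm}\label{integrate}
For every $u$, with probability at least $1-2\beta$, the states of all $E$ networks at time $K$ can be computed to within $2^{-K}$ in a total of
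\[
E\cdot\big(O(m^3(K+\log(1/\beta)))+\poly(M)\big)
\]
integration steps. Each step has time and space cost $\poly(M,K,\log(1/\beta))$.
\end{thm}
\begin{proof}
Assume the conclusions of Lemmas \ref{condition} and \ref{sheets}, and write $\poly$ for $\poly(M,K,\log(1/\beta))$. Choose an integer $L=\poly$ such that $A=2^L\ge A_0$, and such that $H$ and $J$ are $A$-Lipschitz in $z$ on $\|z\|\le2A_0+1$, $|\zeta|\le2^{K+1}$.

\emph{The step.} At a path point $\zeta_0$, suppose that the state is known to within $1/(2A^2)$. Initially this follows from Lemma \ref{start}. Let $\rho$ be the radius at $\zeta_0$, and let the current segment end at $\zeta_0+h_{\max}\omega$, where $\omega=1\pm\mathrm i$. Let $T(s)=\sum_{q=0}^da_qs^q$ be the Taylor polynomial of $z(\zeta_0+s)$ of order $d=5L+7$. For a trial step $h$, form the polynomial
\[
\phi(\tau)=H\big(T(h\omega\tau),\zeta_0+h\omega\tau\big).
\]
Let $S$ be the sum of the norms of its coefficients, and put $\gamma=1/(16A^3)$. Compute $S$ to within $\gamma/4$, and accept $h$ if the result is at most $\gamma/2$. Try $h=\min\{2^q,h_{\max}\}$ for $q=K,K-1,\dots$, and take the first accepted value.

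\emph{Accepted steps are correct.} Acceptance implies $S\le\gamma$. The error $\|T(h\omega\tau)-z(\zeta_0+h\omega\tau)\|$, with $z$ continued along the path, is continuous on $[0,1]$ and vanishes at $0$. Whenever it is at most $1/(2A^2)$, Lemma \ref{newton}(ii) bounds it by $2A\gamma=1/(8A^2)$. It therefore never exceeds $1/(8A^2)$. A rounded value of $T(h\omega)$ is thus accurate enough for the next step.

\emph{Every $h\le\rho/16$ is accepted.} Lemma \ref{condition}(iii) gives $\|a_q\|\le A_0(2/\rho)^q$. For complex $|\tau|\le2$, we have $|h\omega\tau|\le\rho/4$. The truncation error is then at most $A_02^{-d}$, and $\|\phi(\tau)\|\le A^22^{-d}$. Cauchy's estimate gives $S\le2A^22^{-d}=\gamma/4$.

It follows that each step either finishes a segment or has $h>\rho/32\ge r/32$. In particular, there are $\poly$ trials per step, and all visited path points are dyadic numbers with $\poly$ digits.

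\emph{The number of steps.} By inclusion of discs, $\rho_\pi$ is $1$-Lipschitz in arc length along a segment. A step with $h>\rho/32$ therefore contributes at least $1/33$ to $\int|\mathrm d\zeta|/\rho_\pi$. For $b\in\mathcal B$, the path satisfies $|\zeta-b|\ge\max\{r,|\mathrm{Re}(\zeta-b)|\}$, so
\[
\int\frac{|\mathrm d\zeta|}{|\zeta-b|}\le2\sqrt2\big(1+\ln(2^K/r)\big).
\]
By Lemma \ref{sheets}, the total number of steps is at most
\[
2KE+33\sqrt2E\Big(1+10n^3\big(1+\ln(2^K/r)\big)\Big),
\]
which has the stated form.

\emph{The cost of a step.} By Lemma \ref{newton}(ii), rounded Newton steps give $a_0=z(\zeta_0)$ to $b$ digits at cost polynomial in $b$ and $\poly$. The remaining coefficients satisfy
\[
a_q=-J(a_0,\zeta_0)^{-1}\,[s^q]\,H\Big(\sum_{q'<q}a_{q'}s^{q'},\zeta_0+s\Big),
\]
where $[s^q]$ extracts a coefficient. Compute the inverse by the Faddeev--LeVerrier recurrence. Then $T$ and $\phi$ require $\poly$ arithmetic operations, and the only divisors are positive integers and $\det J$, with $|\det J|\ge A^{-n}$.

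Since $\|a_q\|\le A_0(2/r)^q$, all exact intermediate values are at most $2^{\poly}$ in modulus. Each operation magnifies small absolute errors by at most $2^{\poly}$. The whole computation therefore does so too, and $\poly$ working digits suffice. A final Newton refinement gives accuracy $2^{-K}$.
\end{proof}

\section{A Collaborative Neurodynamic Approach for Proper Equilibrium}
The CCNA runs the networks of all patterns and keeps the best output. From one round to the next, the restriction on the strategies is relaxed, while the influence of the reference game decreases much faster.
\begin{enumerate}[Step 1:]
\item Draw $w$ once, form $g$ by \eqref{reference}, and set $k=1$.
\item Set $\epsilon_k=\kappa2^{-k}$. For each pattern $\sigma$ and assignment $\pi$:
\begin{enumerate}[Step 2-1:]
\item Compute the initial state $z^0_\pi$ for $\epsilon=\epsilon_k$.
\item Run \eqref{net} until time $k^2$ and take its output.
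\end{enumerate}
\item Let $p_{\rm gbest}(k)$ be the output with the least value of $Q_{\epsilon_k}$, choosing the lexicographically first profile in case of a tie.
\item Increase $k$ by one and return to Step 2.
\end{enumerate}

\begin{thm}\label{main}
Let $u\in[0,1]^M$ be any game.
\begin{enumerate}[(a)]
\item With probability one, for all $k\ge1$,
\[
Q_0(p_{\rm gbest}(k))\le3\cdot2^{-k},\qquad\tilde Q(p_{\rm gbest}(k))\le9m\,4^{-k}.
\]
\item With probability one, $p_{\rm gbest}(k)$ converges to a single point, which is an exact proper equilibrium of $u$.
\item For each $k$ and $0<\beta<1$, with probability at least $1-\beta$, all terminal states of round $k$ can be computed to within $2^{-k^2}$ at total cost $D_+\poly(M,k,\log(1/\beta))$.
\end{enumerate}
\end{thm}
\begin{proof}
With probability one, Theorem \ref{exist} holds for all rounds and all patterns, including those with $E_\sigma=0$. Put $\zeta_k=2^{k^2}-1$. Let $x$ be an equilibrium of the real game $u+g/\zeta_k$ restricted to $X_{\epsilon_k}$. By Lemma \ref{pattern} and Theorem \ref{exist}, $x$ is the output of some network. Since $g\in[0,1]^M$, no deviation within $X_{\epsilon_k}$ gains more than $1/\zeta_k$ in the game $u$. Hence
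\begin{equation}\label{gap}
Q_{\epsilon_k}(p_{\rm gbest}(k))\le Q_{\epsilon_k}(x)\le1/\zeta_k.
\end{equation}
Together with Lemma \ref{proper}(i), this proves (a).

For (b), fix $g$. Consider the real pairs $(\epsilon,\zeta)$, with $0<\epsilon\le\kappa$, for which $F_{g+\zeta u}$ has finitely many zeros in every pattern. Let $\Psi(\epsilon,\zeta)$ be the profile selected by Step 3 from the outputs of all these zeros. The map $\Psi$ is bounded and, by (F1), semialgebraic. Therefore
\[
t\longmapsto\Psi\big(\kappa2^{-t},2^{t^2}-1\big)
\]
is definable using $\exp$. At each positive integer $k$ it is defined and equals $p_{\rm gbest}(k)$. By (F2), its domain contains a half-line and it has a limit. Since $1/\zeta_k=o(\epsilon_k^a)$ for every $a$, the limit is proper by \eqref{gap} and Lemma \ref{proper}(iii).

For (c), there are at most $m^m$ patterns. Apply Theorem \ref{integrate} to each with $\beta/(2m^m)$ in place of $\beta$. It remains to list the pairs $(\sigma,\pi)$ with polynomial delay. There are at most $M$ vectors $(n_1,\dots,n_N)$. Bipartite matching decides whether such a vector admits an assignment, and whether a partial assignment can be completed. For each admissible vector, list the ordered partitions with $m_i-n_i$ blocks and the assignments by backtracking.
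\end{proof}

If an NE suffices, one can take $\epsilon=0$ and never restart.

\begin{thm}\label{nashversion}
Run the $D_0$ networks with $\epsilon=0$. At each integer time $K\ge1$, let $p(K)$ be the output selected as in Step 3 using $Q_0$. For every $u$, the following hold with probability one.
\begin{enumerate}[(a)]
\item $Q_0(p(K))\le1/(2^K-1)$, and $p(K)$ converges to a single exact NE.
\item Let $\mathcal K$ be a closed set of NEs, every neighborhood of which contains an NE of each game sufficiently close to $u$. Then $x(z(t))$ converges to a point of $\mathcal K$ for some network. In particular, every regular NE is the limit of a network.
\end{enumerate}
\end{thm}
\begin{proof}
Every NE of $u+g/\zeta(K)$ equals $x(z(K))$ for some network. The bound in (a) follows as in \eqref{gap}. The selected output is a bounded semialgebraic function of the real gain, so it converges, and its limit has zero regret.

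For (b), choose such equilibria with distance to $\mathcal K$ tending to zero. Infinitely many belong to one network, and a subsequence of these converges to some $x^*\in\mathcal K$. The gain eventually stays in a right half-plane disjoint from $\mathcal B$, where this network follows a single algebraic branch. By Puiseux expansion, each coordinate has a limit in $\mathbb C\cup\{\infty\}$. The limit of $x(z(t))$ must therefore be $x^*$. A regular NE satisfies the hypothesis by the implicit function theorem.
\end{proof}

\begin{cor}\label{cost}
Let $0<\delta,\epsilon\le1/2$. There are randomized algorithms, always correct and using space polynomial in $M$ and the number of requested digits, that compute for every game:
\begin{enumerate}[(a)]
\item a profile with regret at most $\delta$, in expected time $D_0\poly(M,\log(1/\delta))$;
\item a $\delta$-almost $\epsilon$-proper profile, in expected time $D_+\poly(M,\log(1/\delta),\log(1/\epsilon))$.
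\end{enumerate}
Moreover, $D_0\le4N^{m-N}$ and $D_+\le(\max_\sigma E_\sigma)\prod_im_i^{m_i}$. If all $m_i=2$, then $D_0=D_+\le eN!$.
\end{cor}
\begin{proof}
For (a), put $\epsilon'=0$ and $\gamma=\delta$. For (b), let $\epsilon'$ be the largest power of two not exceeding $\min\{\kappa,\epsilon/2\}$, and put $\gamma=\delta(\epsilon')^m/4$. By Lemma \ref{proper}(ii), in both cases it suffices to find $x\in X_{\epsilon'}$ with $Q_{\epsilon'}(x)\le\gamma$.

Run the networks one after another until time $K=\log_2(1/\gamma)+O(\log m)$, with total failure probability at most $1/2$. After sorting the coordinates, projection onto $X_{\epsilon'}$ is a convex quadratic program with $O(m)$ rational constraints, and so takes polynomial time. The function $Q_{\epsilon'}$ is evaluated by sorting and is $2m$-Lipschitz on $X$. As in \eqref{gap}, a successful run therefore produces an output with $Q_{\epsilon'}\le\gamma/4$.

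Evaluate each output to within $\gamma/4$, and accept it if the computed value is at most $\gamma/2$. Draw a new $w$ if none is accepted, or if the time or space budget from Theorem \ref{integrate} is exceeded. The expected number of attempts is at most two.

Since $E_\sigma\le(N-1)^n$, summing over supports gives
\[
D_0\le\prod_i\frac{N^{m_i}-1}{N-1}\le N^{m-N}\Big(\frac N{N-1}\Big)^N\le4N^{m-N}.
\]
Player $i$ has at most $m_i^{m_i}$ ordered partitions, which gives the bound on $D_+$. If all $m_i=2$, there are $\binom Nn2^{N-n}$ patterns of dimension $n$, and $E_\sigma$ is the number of derangements of $n$ objects. The exponential generating function of the total is $e^{2s}e^{-s}/(1-s)$. Hence $D_0=D_+=N!\sum_{q=0}^N1/q!$.
\end{proof}

\begin{rem}
By \cite{mm}, some game with $n_i+1$ strategies for player $i$ has $E_\sigma$ regular completely mixed NEs. Adding strictly dominated strategies preserves them as regular NEs. If the $m_i$ are bounded, then $\prod_im_i^{m_i}$ is polynomial in $M$. In this case the factor $D_0$ is optimal, up to a polynomial in $M$, among methods that approach every regular NE as in Theorem \ref{nashversion}(b). No lower bound is claimed for finding one equilibrium, and no gain over support enumeration is claimed for $N=2$.
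\end{rem}

\begin{rem}
The group is exponentially large in general, but its members can be run in batches of any size. Unlike in \cite{chen}, their initial states are prescribed. The uniform rate concerns regret, and not the distance to the limit. Convergence to a single point refers to the exact selection in Step 3. If the outputs and comparisons have error $O(2^{-k^2})$, Lemma \ref{proper}(iii) still makes every accumulation point proper.
\end{rem}

\section{An Illustrative Example}
The following example is evaluated by hand. Three players have two strategies each. All receive $1$ if all choose strategy $1$, and $0$ otherwise. Write $a_i=x^i_1$. The NEs are $a=(1,1,1)$ and the three segments on which at least two of the $a_i$ vanish. All of them minimize $\tilde Q$, so all are admissible limits under the theorem of \cite{chen}. Since strategy $2$ is weakly dominated, only $(1,1,1)$ is proper.

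The CCNA uses $16$ networks: eight with $n=0$, six with $n=2$ and two with $n=3$. Put $\mu=\epsilon_k/(1+\epsilon_k)$. On $X_{\epsilon_k}$ we have $\mu\le a_i\le1-\mu$, and
\[
Q_{\epsilon_k}=\max_i\,(1-\mu-a_i)\prod_{l\ne i}a_l\ge\mu^2\max_i\,(1-\mu-a_i).
\]
By \eqref{gap}, the group best state satisfies
\[
1-a_i\le\mu+\frac1{\mu^2(2^{k^2}-1)}\longrightarrow0,
\]
in agreement with Theorem \ref{main}. On the other hand, $a=(\mu,\mu,\mu)$ has $Q_{\epsilon_k}\le\mu^2$ and tends to an improper NE. A residual of order $\epsilon_k^2$ would therefore not suffice, which explains the growing horizon in Step 2.

\section{Conclusion}
This paper has strengthened probability-one NE computation by collaborative neurodynamics in three respects. The limit is a single proper equilibrium, the regret decreases at an exponential rate common to all games, and the bit cost is linear in the number of roots and polynomial in the number of requested digits. The cost bound rests on the fact that the networks together meet only polynomially many singularities per member. It remains open whether the same cost can be attained deterministically, and whether one equilibrium of a multiplayer game can be computed to high precision with substantially fewer networks.

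\end{document}
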